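\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\Vmb}{V_{\mathrm{mb}}}

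\title{\bf Nested Distributed Gradient Methods with\\
Noise Reduction Beyond Mini-Batching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents that minimize a sum of strongly convex functions by
alternating noisy gradient steps with an adjustable number of consensus
rounds (NEAR-DGD). As that number grows, the method turns into
centralized mini-batching, which reduces the noise by a factor $n$. We
ask whether incomplete consensus can do better with the same steplength,
and by how much. The possible gain is unbounded. We determine its
exponent in the condition number $\kappa$ for four models of the
computation errors, under both constant and varying numbers of rounds.
For quadratic functions whose error covariances are proportional to the
local Hessians, as in linear regression, mini-batching is essentially
the noisiest schedule, and the largest gain over it is
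$(\frac13+o(1))\kappa^{1/3}$. If all agents have the same error
covariance, a varying number of rounds can gain $\Theta(\sqrt\kappa)$,
while a constant number gains at most $\kappa^{o(1)}$. Isotropic errors
allow only a bounded gain, and general functions and errors allow
$\Theta(\kappa)$. All gains can be achieved with the same linear rate of
convergence as mini-batching.
\end{abstract}

\section{INTRODUCTION}

Suppose that $n$ agents, each able to talk only to its neighbors in a
connected graph, wish to solve
\begin{equation}\label{eq:prob}
  \min_{x\in\R^p}\ \sum_{i=1}^n f_i(x),
\end{equation}
and that agent $i$ observes only noisy gradients of $f_i$. The NEAR-DGD
method \cite{berahas} runs $t(k)$ consensus rounds before the $k$th
gradient step. Iakovidou and Wei \cite{iw,snear} analyzed it with
stochastic gradients. For the schedule $t(k)=k$, known as NEAR-DGD$^+$,
their bound on the error of the average iterate approaches the bound for
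centralized mini-batching with $n$ samples. They read this as a reason
to increase the number of rounds.

Mini-batching is also the standard target for other decentralized
methods, whose analyses bound the excess error caused by the network
\cite{lian,pu,koloskova,takezawa}. The effective number of neighbors
of \cite{vogels} measures noise reduction at the local iterates and lies
between $1$ and $n$. Two works are closest to ours. Versini, Mangold and
Dieuleveut \cite{versini} expand the stationary variance in the
steplength on a fixed network, and find that the leading term scales as
$1/n$ and does not depend on the topology. Zhao and Sayed \cite{zhao}
show that diffusion can beat centralized least-mean-squares when the
agents have a common Hessian and unequal noise levels. Their gain comes
from weights that are not doubly stochastic and that discount the
noisier agents.

We ask whether $n$ is really the limit for NEAR-DGD: \emph{with doubly
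stochastic weights, how much more accurate than mini-batching can the
average iterate be?} To our knowledge this has not been studied. The
first-order expansions do not answer it, since the effect appears when
the consensus steps and the gradient steps act on comparable time
scales. Table~\ref{tab} gives the answer. Its upper bounds hold for
every network, dimension and schedule, and every steplength
$\alpha\le1/L$.

\begin{table}[h]
\centering
\begin{tabular}{llccl}
\hline
Functions & Error covariances & Constant $t$ & Any $t(k)$ & Theorems\\
\hline
quadratic & $\Sigma_i=s^2I_p$ & $\Theta(1)$ & $\Theta(1)$
  & \ref{thm:common}\\
quadratic & $\Sigma_i=s^2\nabla^2f_i$ & $(\frac13+o(1))\kappa^{1/3}$
  & $(\frac13+o(1))\kappa^{1/3}$ & \ref{thm:cube}, \ref{thm:cubelow}\\
quadratic & $\Sigma_i=\Sigma$ & $\kappa^{o(1)}$ & $\Theta(\sqrt\kappa)$
  & \ref{thm:common}--\ref{thm:const}\\
general & arbitrary & $\Theta(\kappa)$ & $\Theta(\kappa)$
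  & \ref{thm:general}\\
\hline
\end{tabular}
\caption{Largest ratio of the limiting mean squared error of
mini-batching to that of NEAR-DGD.}
\label{tab}
\end{table}

The second row includes networks in which $n$ agents, using one
consensus round per iteration, reduce the noise by about $n^2/3$. The
third row shows that the freedom to vary $t(k)$, which distinguishes
NEAR-DGD from ordinary diffusion, is worth a polynomial factor.

Notation and assumptions close this section. Section~\ref{sec:algo}
describes the two methods and defines the gain. Section~\ref{sec:anal}
proves the entries of Table~\ref{tab}. Section~\ref{sec:ex} treats a
ring network and sampled regression data, and Section~\ref{sec:concl}
concludes.

\subsection{Notation}

Agent $i$ holds $x_{i,k}\in\R^p$ at iteration $k$. We write
$\mathbf{x}_k\in\R^{np}$ for the stacked vector and $\bar x_k$ for the
average over the agents. The all-ones vector is $1_n$, the coordinate
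vectors are $e_l$, and $a_+=\max\{a,0\}$. For a random vector $X$, we
set $\Var X=\E\|X-\E X\|^2$. The solution of \eqref{eq:prob} is
$x^\star$.

\subsection{Assumptions}

The following assumptions are in force throughout, except that
Corollary~\ref{cor:reg} replaces the second one with sampled data.

\begin{assum}\textbf{(Local functions and steplength)}
Every $f_i$ is $\mu$-strongly convex and $L$-smooth, $\kappa=L/\mu$, and
the steplength satisfies $0<\alpha\le1/L$.
\end{assum}

\begin{assum}\label{as:err}\textbf{(Computation errors)}
At iteration $k$, a query of agent $i$ at $x$ returns
$\nabla f_i(x)+\xi_{i,k}$. The vectors $\xi_{i,k}$ are independent, with
mean zero and covariance $\Sigma_i$, and
$\sigma^2:=\frac1n\sum_i\tr\Sigma_i>0$.
\end{assum}

\begin{assum}\textbf{(Consensus matrix)}
The matrix $\bW\in\R^{n\times n}$ is symmetric and doubly stochastic,
has a positive diagonal, and its positive entries form a connected
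graph.
\end{assum}

\section{Algorithm}\label{sec:algo}

\subsection{The stochastic NEAR-DGD method}

Let $\bZ=\bW\otimes I_p$. Given a deterministic point $\mathbf{y}_0$ and
a deterministic schedule of positive integers $t(k)$, the method of
\cite{iw} computes
\begin{equation}\label{eq:near}
  \mathbf{x}_k=\bZ^{t(k)}\mathbf{y}_k,\qquad
  y_{i,k+1}=x_{i,k}-\alpha\big(\nabla f_i(x_{i,k})+\xi_{i,k}\big).
\end{equation}
Double stochasticity gives $\bar x_k=\bar y_k$.

\subsection{The gain over mini-batching}

Centralized mini-batching uses the same $n$ oracles and the same
steplength:
\[
  x^{\rm mb}_{k+1}=x^{\rm mb}_k-\frac\alpha n\sum_{i=1}^n
  \big(\nabla f_i(x^{\rm mb}_k)+\xi_{i,k}\big).
\]
It is the case $\bW=\frac1n1_n1_n^T$ of \eqref{eq:near}. We define
\[
  V=\liminf_{k\to\infty}\E\|\bar x_k-x^\star\|^2,\qquad
  \Vmb=\limsup_{k\to\infty}\E\|x_k^{\rm mb}-x^\star\|^2,\qquad
  \Gamma=\frac{\Vmb}{V},
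\]
and call $\Gamma$ the \emph{gain}. The lower limit allows a periodic
schedule to report its output at the end of a period. Each entry of
Table~\ref{tab} is the supremum of $\Gamma$ over $n$, $p$, $\bW$,
$\alpha$, and the indicated functions, errors and schedules.

These suprema do not change if we require the two methods to have the
same linear rate. Given any example, place $N$ independent copies side
by side. Then append one coordinate on which every agent has the
function $\mu x^2/2$ and an error of the required type. The new gain
tends to $\Gamma$ as $N\to\infty$. For either method, two runs with the
same errors approach each other at least as fast as $(1-\alpha\mu)^k$,
and the new coordinate attains this rate. Mini-batching therefore cannot
reduce its steplength without slowing down.

\section{Convergence Analysis}\label{sec:anal}

\subsection{Preliminaries}

In this subsection, every $f_i$ is quadratic with Hessian $H_i$. Set
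\[
  \bar H=\tfrac1n\textstyle\sum_iH_i,\qquad
  \bH=\operatorname{diag}(H_1,\dots,H_n),\qquad
  \bSig=\operatorname{diag}(\Sigma_1,\dots,\Sigma_n),\qquad
  \bA=I-\alpha\bH .
\]
For a unit vector $d\in\R^p$ and positive integers $t_0,t_1,\dots$,
define the \emph{response sequence}
\begin{equation}\label{eq:resp}
  \bu_0=n^{-1/2}\,1_n\otimes d,\qquad \bu_{j+1}=\bZ^{t_j}\bA\bu_j .
\end{equation}
We write $h=d^T\bar Hd\in[\mu,L]$ and $q_j=\|\bH^{1/2}\bu_j\|$. Since
$\|\bZ\|=1$, the Cauchy--Schwarz inequality and the bounds on $\bH$ give
\begin{equation}\label{eq:basic}
  \|\bu_j\|\le(1-\alpha\mu)^j,\qquad
  |\ip{\bu_0}{\bH\bu_j}|\le\sqrt h\,q_j,\qquad
  \|\bH\bu_j\|\le\sqrt L\,q_j .
\end{equation}

\begin{lem}\label{lem:var}\textbf{(Variance of the average iterate)}
If $t_j=t(k-1-j)$ for $j<k$, then
\begin{equation}\label{eq:var}
  \Var\ip{d}{\bar x_k}=\frac{\alpha^2}{n}\sum_{j=0}^{k-1}
  \ip{\bu_j}{\bSig\bu_j}.
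\end{equation}
If the $f_i$ have a common minimizer, then also $\E\bar x_k\to x^\star$.
\end{lem}

\begin{proof}
We have $\mathbf{y}_{k+1}=\bA\bZ^{t(k)}\mathbf{y}_k+\mathbf{c}
-\alpha\boldsymbol{\xi}_k$ for a constant vector $\mathbf{c}$. Hence the
random part of $\ip{d}{\bar x_k}=n^{-1/2}\ip{\bu_0}{\mathbf{y}_k}$ is
$-\alpha n^{-1/2}\sum_{j<k}\ip{\bu_j}{\boldsymbol{\xi}_{k-1-j}}$, whose
terms are uncorrelated. With a common minimizer, $1_n\otimes x^\star$ is
a fixed point of every noiseless iteration, and each such iteration
contracts by $1-\alpha\mu$.
\end{proof}

By \eqref{eq:basic}, the series in \eqref{eq:var} converges uniformly
over all consensus matrices and schedules. We may therefore work with
the infinite series, and pass to limits of the matrices $\bZ^{t_j}$
term by term. In particular, NEAR-DGD$^+$ has $\Gamma=1$ when there is a
common minimizer.

The next lemma limits how fast the response can leave its initial value.

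\begin{lem}\label{lem:drift}\textbf{(Bounded drift)}
Every response sequence satisfies $\|\bu_j-\bu_0\|^2\le j\alpha h$.
\end{lem}

\begin{proof}
Using $\bZ\bu_0=\bu_0$, then \eqref{eq:basic} and $\alpha L\le1$, we get
\[
  \|\bu_{j+1}-\bu_0\|^2\le\|\bu_j-\bu_0-\alpha\bH\bu_j\|^2
  \le\|\bu_j-\bu_0\|^2-\alpha q_j^2+2\alpha\sqrt h\,q_j .
\]
The last two terms add up to at most $\alpha h$.
\end{proof}

Several of our examples use a family in which each agent is well
informed about one coordinate:
\begin{equation}\label{eq:family}
  p=n,\qquad f_i(x)=\tfrac12x^TH_ix,\qquad H_i=\mu I_n+(L-\mu)e_ie_i^T .
\end{equation}
We also write $\bW_c=(1-c)I_n+\frac cn1_n1_n^T$ for $0<c\le1$.

\subsection{Main Results}

We begin with functions that need not be quadratic. The variance of
$\bar x_k$ is always of order $1/n$, but the constant can range over an
interval whose endpoints differ by a factor of order $\kappa$.

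\begin{thm}\label{thm:general}\textbf{(General functions and errors)}
For every network and schedule,
\[
  \frac{\alpha\sigma^2}{3nL}\le\liminf_{k\to\infty}\Var\bar x_k,\qquad
  \sup_k\Var\bar x_k\le\frac{\alpha\sigma^2}{n\mu(2-\alpha\mu)} .
\]
Moreover $\Gamma\le3\kappa$, and the supremum of $\Gamma$ with
$t(k)=1$ is at least $\kappa$.
\end{thm}

\begin{proof}
Consider two runs that differ only in $\xi_{i,k-1-j}$, which equals $z$
in one and $z'$ in the other. Let $\delta_l$ be the difference between
the runs at agent $l$. Initially $\delta_i=-\alpha(z-z')$ and the other
differences vanish. A consensus round preserves $\sum_l\delta_l$ and
does not increase $\sum_l\|\delta_l\|$. A gradient step multiplies
$\sum_l\|\delta_l\|$ by at most $1-\alpha\mu$, and moves
$\sum_l\delta_l$ by at most $\alpha L\sum_l\|\delta_l\|$. After the
remaining $j$ gradient steps, we thus have
\begin{align}
  \|n(\bar x_k-\bar x_k')\|&\le\alpha(1-\alpha\mu)^j\|z-z'\|,
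  \label{eq:up}\\
  \|n(\bar x_k-\bar x_k')+\alpha(z-z')\|&\le j\alpha^2L\|z-z'\| .
  \label{eq:low}
\end{align}
The Efron--Stein inequality \cite{steele} bounds the variance of a
function of independent variables by half the sum of the mean squared
changes caused by resampling one variable. With \eqref{eq:up}, it gives
$\Var\bar x_k\le\frac{\alpha^2\sigma^2}{n}\sum_j(1-\alpha\mu)^{2j}$,
which is the upper bound.

Next let $\varphi_{ij}(z)$ be the expectation of $\bar x_k$ when
$\xi_{i,k-1-j}$ is fixed at $z$. Averaging \eqref{eq:low} over the other
errors yields
$\|\varphi_{ij}(z)-\varphi_{ij}(z')\|\ge
\frac\alpha n(1-j\alpha L)_+\|z-z'\|$. Since
$\Var X=\frac12\E\|X-X'\|^2$ for an independent copy $X'$, it follows
that
\[
  \Var\varphi_{ij}(\xi_{i,k-1-j})\ge
  \frac{\alpha^2}{n^2}(1-j\alpha L)_+^2\tr\Sigma_i .
\]
After centering, these conditional expectations are projections of
$\bar x_k-\E\bar x_k$ onto mutually orthogonal subspaces. Their
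variances therefore add up to at most $\Var\bar x_k$. The lower bound
follows from $\sum_{j\ge0}(1-j\alpha L)_+^2\ge1/(3\alpha L)$.

The mean squared error $E_k$ of mini-batching satisfies
$E_{k+1}\le(1-\alpha\mu)^2E_k+\alpha^2\sigma^2/n$. Hence
$\Vmb\le\alpha\sigma^2/(n\mu)$ and $\Gamma\le3\kappa$.

Finally, take \eqref{eq:family} with $\Sigma_i=e_ie_i^T$, $\bW=\bW_c$
and $t(k)=1$, and let $h=\mu+(L-\mu)/n$. By Lemma~\ref{lem:var},
\[
  \lim_{c\to0}V=\frac{\alpha}{nL(2-\alpha L)},\qquad
  \Vmb=\frac{\alpha}{nh(2-\alpha h)} .
\]
The resulting gain tends to $\kappa$ as $n\to\infty$ and $\alpha\to0$.
\end{proof}

For the rest of the paper the functions are quadratic. We first consider
\emph{curvature-matched} errors, $\Sigma_i=s^2H_i$. This is the
covariance, at the solution, of a stochastic gradient in linear
regression with label variance $s^2$. The infinite series in
\eqref{eq:var} then gives the variance $\frac{\alpha s^2}{2n}\,r$, where
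\begin{equation}\label{eq:r}
  r=2\alpha\sum_{j\ge0}q_j^2 .
\end{equation}
If $d$ is an eigenvector of $\bar H$, mini-batching has
$\bu_j=(1-\alpha h)^j\bu_0$, and its value of $r$ is
\begin{equation}\label{eq:rmb}
  r_{\rm mb}=\frac2{2-\alpha h}\in[1,\,1+h/L].
\end{equation}

\begin{lem}\label{lem:worst}\textbf{(Mini-batching is essentially the
noisiest schedule)}
Suppose that the errors are curvature-matched and the $f_i$ have a
common minimizer. For every network and schedule,
\[
  \limsup_{k\to\infty}\E\|\bar x_k-x^\star\|^2\le
  \frac{2}{2-\alpha L}\,\Vmb .
\]
\end{lem}

\begin{proof}
Telescoping $\|\bu_j\|^2$ gives
\begin{equation}\label{eq:energy}
  1=\sum_j\ip{\bu_j}{(2\alpha\bH-\alpha^2\bH^2)\bu_j}
   +\sum_j\big(\|\bA\bu_j\|^2-\|\bZ^{t_j}\bA\bu_j\|^2\big).
\end{equation}
The first sum is at least $(1-\alpha L/2)\,r$ and the second is
nonnegative. Thus $r\le2r_{\rm mb}/(2-\alpha L)$, and we sum over an
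eigenbasis of $\bar H$.
\end{proof}

Identity \eqref{eq:energy} is an energy balance of the kind used in
adaptive filtering \cite{zhao}. One unit of energy is dissipated, partly
by gradient steps and partly by consensus steps, and only the first part
appears as variance. We now determine how small that part can be.

\begin{thm}\label{thm:cube}\textbf{(Cube-root bound)}
With curvature-matched errors, every network and schedule satisfy
\[
  \Gamma\le\tfrac13\kappa^{1/3}+2\kappa^{1/9}+16 .
\]
\end{thm}

\begin{proof}
It suffices to bound $r_{\rm mb}/r$ for each unit eigenvector $d$ of
$\bar H$ and each response sequence. If $r\ge1/8$, this ratio is at most
$16$. Assume $r<1/8$, and set
\[
  \epsilon=r^{1/3},\qquad m_j=\ip{\bu_0}{\bu_j},\qquad
  \bw_j=\bu_j-m_j\bu_0,\qquad z_j=\sqrt h\,m_j-\sqrt L\,\|\bw_j\| .
\]
The triangle inequality gives $z_j\le q_j$. Since $\bZ$ is symmetric and
fixes $\bu_0$, \eqref{eq:basic} implies
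\begin{equation}\label{eq:mw}
  m_j-m_{j+1}=\alpha\ip{\bu_0}{\bH\bu_j}\le\alpha\sqrt h\,q_j,\qquad
  \|\bw_{j+1}\|\le\|\bw_j\|+\alpha\sqrt L\,q_j .
\end{equation}
Hence $z_j-z_{j+1}\le\alpha(h+L)q_j$. We have $z_0=\sqrt h$ and
$z_j\to0$, so there is a first index $\tau\ge1$ with
$z_\tau\le\epsilon\sqrt h$. We split the sum \eqref{eq:r} at $\tau$.

For $j<\tau$ we have $0<z_j\le q_j$, and therefore
\[
  z_j^2-(z_{j+1})_+^2\le2z_j(z_j-z_{j+1})\le2\alpha(h+L)q_j^2 .
\]
Summing over these indices gives
\begin{equation}\label{eq:early}
  2\alpha\sum_{j<\tau}q_j^2\ge(1-\epsilon^2)\frac h{h+L}.
\end{equation}
The same indices satisfy $q_j>\epsilon\sqrt h$. By \eqref{eq:mw},
$1-m_\tau\le\frac\alpha\epsilon\sum_{j<\tau}q_j^2\le\epsilon^2/2$, and so
$m_\tau^2\ge1-\epsilon^2$.

For $j\ge\tau$ we use the real form of Buzano's inequality
\cite{buzano},
\[
  2\ip ax\ip bx\le\big(\ip ab+\|a\|\|b\|\big)\|x\|^2,
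\]
which bounds the largest eigenvalue of $ab^T+ba^T$. With
$a=\bH^{-1/2}\bu_0$, $b=\bH^{1/2}\bu_0$ and $x=\bH^{1/2}\bu_j$, it gives
\[
  m_j^2-m_{j+1}^2\le2m_j(m_j-m_{j+1})
  =2\alpha\ip{\bu_0}{\bu_j}\ip{\bu_0}{\bH\bu_j}
  \le\alpha\big(1+\sqrt{h/\mu}\big)q_j^2 .
\]
We sum over $j\ge\tau$ and combine the result with \eqref{eq:early}:
\begin{equation}\label{eq:Phi}
  r\ge(1-r^{2/3})\,\Phi,\qquad
  \Phi:=\frac h{h+L}+\frac2{1+\sqrt{h/\mu}} .
\end{equation}

Let $\Lambda=h/L+2\sqrt{\mu/h}$. The function $x/(1+x)$ is subadditive,
so $\Phi\ge\Lambda/(1+\Lambda)$. The arithmetic-geometric mean
inequality gives $\Lambda\ge3\kappa^{-1/3}$. Writing $X=1/r>8$, we
obtain from \eqref{eq:Phi} that
\[
  \tfrac34X\le X-X^{1/3}\le1/\Phi
  \le1+\min\{\kappa^{1/3}/3,\ L/h\}.
\]
It follows that $X\le2\kappa^{1/3}$, and then that
$X\le1+\kappa^{1/3}/3+2\kappa^{1/9}$. It also follows that
$hX/L\le8/3$. By \eqref{eq:rmb}, $r_{\rm mb}/r\le X+hX/L$, which
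proves the theorem.
\end{proof}

Both the exponent and the leading constant are attained with a single
consensus round per iteration.

\begin{thm}\label{thm:cubelow}\textbf{(Sharpness of the cube-root bound)}
Let $\kappa\ge8$, $n=\lfloor\kappa^{1/3}\rfloor$ and $a=\alpha L$. Take
the functions \eqref{eq:family} with curvature-matched errors,
$\bW=\bW_{a/n}$ and $t(k)=1$. Then, uniformly in $a\in(0,1]$,
\[
  \Gamma\ge\frac{n}{2+2/(2-a)+O(1/n)} .
\]
In particular, the supremum of $\Gamma$ is at least
$\frac13\kappa^{1/3}-O(1)$.
\end{thm}

\begin{proof}
Fix $d=e_l$, and put $c=a/n$ and $\omega=a/n^2$. By symmetry,
$\sqrt n\,\bu_j$ equals $\phi_je_l$ at agent $l$ and $\psi_je_l$ at all
other agents, with $\phi_0=\psi_0=1$. Writing $\phi'=(1-a)\phi_j$ and
$\psi'=(1-a/\kappa)\psi_j$, we have
\[
  \phi_{j+1}=(1-c+\omega)\phi'+(c-\omega)\psi',\qquad
  \psi_{j+1}=\omega\phi'+(1-\omega)\psi' .
\]
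All these numbers lie in $[0,1]$, so
\[
  \phi_{j+1}\le(1-a)\phi_j+\tfrac an\psi_j,\qquad
  \psi_{j+1}\le(1-\omega)\psi_j+\omega\phi_j .
\]
The first inequality gives $\phi_j\le(1-a)^j+\zeta_j$, where
$\zeta_j=\frac an\sum_{i<j}(1-a)^{j-1-i}\psi_i\le1/n$. Let
$X^2=a\sum_j\phi_j^2$ and $Y^2=a\sum_j\psi_j^2$, which are finite by
\eqref{eq:basic}. Young's convolution inequality gives
$a\sum_j\zeta_j^2\le Y^2/n^2$. Applying it to the second recursion as
well, we get
\[
  X\le1+Y/n,\qquad Y\le\frac n{\sqrt{2-\omega}}+X .
\]
Thus $Y\le n/\sqrt2+O(1)$. Expanding $((1-a)^j+\zeta_j)^2$ now yields
\[
  X^2\le\frac1{2-a}+\frac2n+\frac{Y^2}{n^2}
  \le\frac1{2-a}+\frac12+O(1/n).
\]
Since $\kappa\ge n^3$, definition \eqref{eq:r} gives
\[
  r=\frac2n\Big(X^2+\frac{n-1}\kappa Y^2\Big)
  \le\frac1n\Big(\frac2{2-a}+2+O(1/n)\Big).
\]
This holds for every $l$, and $r_{\rm mb}\ge1$. The last claim follows
by letting $a\to0$.
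\end{proof}

An isolated agent in this example has variance at least $\alpha s^2/2$
per coordinate. The network reduces it by about $n^2/3$ for small
steplengths, and by at least about $n^2/4$ for $\alpha=1/L$. In each
coordinate, the $n-1$ poorly informed agents slowly average the past
estimates of the informed one. They thus perform a form of iterate
averaging \cite{polyak} without storing any additional vector.

We turn to errors with a \emph{common covariance}, $\Sigma_i=\Sigma$, so
that no agent is more reliable than another in any direction. The
variance \eqref{eq:var} and $\Vmb$ are linear in $\Sigma$. For upper
bounds on $\Gamma$ it is therefore enough to take $\Sigma=vv^T$ with
$\|v\|=1$. For fixed exponents $t_j$, define
\begin{equation}\label{eq:Cg}
  C=\sum_d\sum_{j\ge0}\ip{\bu_j}{(I_n\otimes vv^T)\bu_j},\qquad
  \gamma=v^T(\alpha\bar H)^{-1}v,
\end{equation}
where $d$ runs over any orthonormal basis of $\R^p$. We have
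$\Vmb=\frac{\alpha^2}n\sum_j\|(I-\alpha\bar H)^jv\|^2
\le\alpha^2\gamma/n$. By Lemma~\ref{lem:var}, it remains to bound
$\gamma/C$.

\begin{thm}\label{thm:common}\textbf{(Common covariance)}
If $\Sigma_i=\Sigma$ for all $i$, then $\Gamma\le6\sqrt\kappa$ for every
network and schedule. If in addition $\Sigma$ commutes with $\bar H$,
for instance if $\Sigma=s^2I_p$, then $\Gamma\le6$.
\end{thm}

\begin{proof}
Let $\hat\bv=n^{-1/2}1_n\otimes v$, so that
$I_n\otimes vv^T\succeq\hat\bv\hat\bv^T$. For any unit $d$ with
$\ip vd\ge0$, Lemma~\ref{lem:drift} and comparison with an integral give
\begin{equation}\label{eq:Cd}
  C\ge\sum_j\ip{\hat\bv}{\bu_j}^2
  \ge\sum_j\big(\ip vd-\sqrt{j\alpha h}\big)_+^2
  \ge\frac{\ip vd^4}{6\alpha\,d^T\bar Hd}.
\end{equation}
The choice $d=v$ yields
\begin{equation}\label{eq:Cmin}
  C\ge1/(6\alpha L).
\end{equation}
Now let $z=(\alpha\bar H)^{-1}v$, for which
$\|z\|^2\le\gamma/(\alpha\mu)$. The choice $d=z/\|z\|$ yields
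$C\ge\gamma^3/(6\|z\|^2)\ge\alpha\mu\gamma^2/6$. Multiplying the two
bounds gives $C^2\ge\gamma^2/(36\kappa)$.

If $\Sigma$ commutes with $\bar H$, we can decompose it using
eigenvectors $v$ of $\bar H$. For these, \eqref{eq:Cd} with $d=v$ reads
$C\ge\gamma/6$.
\end{proof}

\begin{thm}\label{thm:sched}\textbf{(Gain of a varying schedule)}
For every $\kappa\ge64$, there are two agents in $\R^3$ with identically
distributed errors, and a periodic schedule, such that
$\Gamma\ge\sqrt\kappa/48$.
\end{thm}

\begin{proof}
Let $\epsilon=(4/\kappa)^{1/4}\le1/2$, $\mu=\epsilon^4$, $L=4$ and
$\alpha=1/4$. Label the agents by $\pm$, and let
$f_\pm(x)=\frac12x^TH_\pm x$ with
\[
  H_\pm=\epsilon^4I_3+a_\pm a_\pm^T+\epsilon^2b_\pm b_\pm^T,\qquad
  a_\pm=(0,1,\pm1),\qquad b_\pm=(\epsilon,0,\mp1).
\]
Then $\mu I_3\preceq H_\pm\preceq LI_3$. Each error is a standard
Gaussian multiple of $v=(\epsilon,1,0)=a_\pm+b_\pm$. Since
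$\bar H=\operatorname{diag}(2\epsilon^4,\,1+\epsilon^4,\,
1+\epsilon^2+\epsilon^4)$, the first coordinate alone gives
\[
  \Vmb\ge\frac{\alpha^2\epsilon^2/2}{1-(1-2\alpha\epsilon^4)^2}
  \ge\frac\alpha{8\epsilon^2}.
\]

Consider first an idealized period, consisting of $N$ iterations without
communication and then $m=\lceil1/\epsilon\rceil$ iterations with exact
averaging. As $N\to\infty$, the second moments at the end of the first
phase tend to those of independent, centered, stationary vectors
$X_\pm$. By Cauchy--Schwarz,
$\ip vx^2\le(1+\epsilon^{-2})\,x^TH_\pm x$ for all $x$. Therefore
\[
  \E\|X_\pm\|^2=\alpha^2\sum_j\|(I-\alpha H_\pm)^jv\|^2
  \le\alpha\,v^TH_\pm^{-1}v\le\alpha(1+\epsilon^{-2})
  \le\frac{5\alpha}{4\epsilon^2}.
\]
The vector $(1,-\epsilon,\pm\epsilon)$ is orthogonal to $a_\pm$ and
$b_\pm$. It is thus an eigenvector of $H_\pm$ that receives no noise,
and $X_\pm$ is orthogonal to it. Consequently
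$\ip{e_1}{X_\pm}^2\le2\epsilon^2\|X_\pm\|^2$. The average $\bar X$ of the
two vectors then satisfies
\[
  \E\ip{e_1}{\bar X}^2\le\frac{5\alpha}4,\qquad
  \E\|\bar X\|^2\le\frac{5\alpha}{8\epsilon^2}.
\]

The second phase performs $m$ steps of mini-batching from $\bar X$.
Afterwards, the first coordinate has second moment at most
\[
  \frac{5\alpha}4+\frac{m\alpha^2\epsilon^2}2
  \le\frac{5\alpha}4+\frac{3\alpha}{32}.
\]
The other two coordinates contract by a factor at most $3/4$ per step.
Since $\epsilon^{-2}(9/16)^m\le m^2(9/16)^m\le2$, they contribute at most
\[
  \Big(\frac9{16}\Big)^m\frac{5\alpha}{8\epsilon^2}
  +\frac{\alpha^2/2}{1-9/16}\le\frac{5\alpha}4+\frac{2\alpha}7 .
\]
The total is less than $2.9\alpha$. Fix $N$ so large that the limiting
error at the ends of the periods is less than $3\alpha$.

Finally, take $\bW=\bW_c$, with $t(k)=1$ in the first phase and
$t(k)=\lceil c^{-2}\rceil$ in the second. As $c\to0$, the matrices
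$\bZ^{t(k)}$ tend to the idealized ones. Hence $V<3\alpha$ for small
$c$, and $\Gamma\ge1/(24\epsilon^2)=\sqrt\kappa/48$.
\end{proof}

No constant number of rounds can reproduce this effect on any network.
To prove this, we follow an error along the random walk defined by
$\bW^t$ and compare its effect across dyadic time scales.

\begin{thm}\label{thm:const}\textbf{(Gain of a constant schedule)}
For every $\epsilon>0$ there is a constant $c_\epsilon$, depending only
on $\epsilon$, with the following property. If $\Sigma_i=\Sigma$ for all
$i$ and $t(k)=t$ for all $k$, then
$\Gamma\le c_\epsilon\kappa^\epsilon$.
\end{thm}

\begin{proof}
We bound $\gamma/C$, with the notation of \eqref{eq:Cg}. In this proof,
elements of $\R^{np}$ are viewed as functions of the agent, with the
normalized inner product
$\ip\phi\psi=\frac1n\sum_i\ip{\phi(i)}{\psi(i)}$. Set
\[
  \bv=1_n\otimes v,\qquad\bP=\bZ^t,\qquad
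  \bS=\bA^{1/2}\bP\bA^{1/2},\qquad b_j=\|\bS^j\bA^{1/2}\bv\| .
\]
The matrix $\bS$ is symmetric with $\|\bS\|\le1-\alpha\mu$, so
$1\ge b_0\ge b_1\ge\cdots$. Let $\theta_k=2^{k/2}b_{2^k-1}$ for
$k\ge0$.

\emph{Step 1: a bound on $\gamma$.} Let
$\bz=1_n\otimes(\alpha\bar H)^{-1}v$ and $\tilde\bz=\bA^{1/2}\bz$. Then
$\alpha\ip\bz{\bH\bz}=\gamma$ and
$\ip{\bA^{1/2}\bv}{\tilde\bz}=\gamma-1$. Using $\bP\bz=\bz$ and
$\alpha^2\bH^2\preceq\alpha\bH$, we find
\[
  \ip{\tilde\bz}{(I-\bS^2)\tilde\bz}\le2\ip{\tilde\bz}{(I-\bS)\tilde\bz}
  =2\big(\gamma-\alpha^2\ip{\bH\bz}{\bP\bH\bz}\big)\le4\gamma .
\]
Also $\ip{\bA^{1/2}\bv}{(I-\bS^2)^{-1}\bA^{1/2}\bv}=\sum_jb_j^2$. The
Cauchy--Schwarz inequality gives $(\gamma-1)^2\le4\gamma\sum_jb_j^2$, and
hence
\begin{equation}\label{eq:gam}
  \gamma\le2+4\sum_jb_j^2\le2+4\sum_k\theta_k^2 .
\end{equation}

\emph{Step 2: the random walk.} Let $X_0,X_1,\dots$ be the Markov chain
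on the agents with transition matrix $\bW^t$ and uniform initial law.
Define the contractions
$\Pi_j=(I-\alpha H_{X_j})\cdots(I-\alpha H_{X_1})$, with $\Pi_0=I$. For
every $\phi$,
\[
  \big((\bP\bA)^j\phi\big)(i)=\E[\Pi_j^T\phi(X_j)\mid X_0=i].
\]
Applying this to constant $\phi$ in \eqref{eq:Cg} shows that
\begin{equation}\label{eq:Ca}
  C=\sum_{j\ge0}\|\mathbf{a}_j\|^2\ge1,\qquad
  \mathbf{a}_j(i):=\E[\Pi_jv\mid X_0=i].
\end{equation}
It also gives $\ip\bv{(\bP\bA)^j\phi}=\E\ip{\Pi_jv}{\phi(X_j)}$. For
$j\ge1$, the function $i\mapsto\E[\Pi_jv\mid X_j=i]$ is therefore equal
to $(\bA\bP)^j\bv=\bA^{1/2}\bS^{j-1}\bA^{1/2}\bv$, so that
\begin{equation}\label{eq:end}
  \E\big\|\E[\Pi_jv\mid X_j]\big\|^2\le b_{j-1}^2 .
\end{equation}

\emph{Step 3: a recursion across scales.} Let $m\ge1$ and $k\ge m+2$.
There are $2^{m-1}$ even integers in $[2^m,2^{m+1})$. By \eqref{eq:Ca},
one of them, $N$, satisfies $\|\mathbf{a}_N\|^2\le2^{1-m}C$. Put
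$J=2^k-1$, choose a unit $\psi$ with
$b_J=\ip{\bA^{1/2}\bv}{\bS^J\psi}$, and set
\[
  \chi=\bA^{1/2}\bS^{J-N}\psi,\qquad\phi=\bP\chi .
\]
Then $\|\phi\|\le1$. Since $(\bP\bA)\bP\bA^{1/2}=\bP\bA^{1/2}\bS$ and
$\bP\bv=\bv$, we have
\begin{equation}\label{eq:bJ}
  b_J=\ip\bv{(\bP\bA)^N\phi}=\E\ip{\Pi_Nv}{\phi(X_N)} .
\end{equation}
The function $\phi$ varies slowly along the walk. Indeed,
\[
  D:=\ip\phi{(I-\bP^2)\phi}\le\|\chi\|^2-\|\bP\chi\|^2
  \le\|\bS^{J-N}\psi\|^2-\|\bS^{J-N+1}\psi\|^2
  \le\frac1{J-N+1}\le2^{1-k},
\]
where we used $x^l(1-x)\le1/(l+1)$ on $[0,1]$. For even $l$ we have
$I-\bP^l\preceq\frac l2(I-\bP^2)$. As in Ball's Markov type inequality
\cite{ball}, this gives
\begin{equation}\label{eq:incr}
  \E\|\phi(X_{j+l})-\phi(X_j)\|^2=2\ip\phi{(I-\bP^l)\phi}\le lD .
\end{equation}

In \eqref{eq:bJ}, write $\phi(X_N)$ as $\phi(X_0)$ plus its increments
between the consecutive times $0,2,4,8,\dots,2^m,N$. The term
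$\phi(X_0)$ contributes
$\ip{\mathbf{a}_N}\phi\le\|\mathbf{a}_N\|$. The first increment
contributes at most $\sqrt{2D}$. Every other increment starts at a time
$j=2^l$, with $1\le l\le m$, and has even length at most $j$. Write
$\Pi_N=\Pi'\Pi_j$. Both the contraction $\Pi'$ and the increment are
functions of $X_j,\dots,X_N$. By the Markov property, we may therefore
replace $\Pi_jv$ in this term with $\E[\Pi_jv\mid X_j]$. By
\eqref{eq:end} and \eqref{eq:incr}, the term is at most
$\sqrt{jD}\,b_{j-1}=\sqrt D\,\theta_l$. Adding the contributions and
multiplying by $2^{k/2}$, we obtain
\begin{equation}\label{eq:rec}
  \theta_k\le2^{(k-m+1)/2}\sqrt C+2+\sqrt2\sum_{l=1}^m\theta_l .
\end{equation}

\emph{Step 4: solving the recursion.} Let $\rho=2^{\epsilon/2}$, and fix
an integer $\Delta\ge2$ with
$\sqrt2\,\rho^{-\Delta}/(1-\rho^{-1})\le1/2$. Let
$k_0=\lfloor\log_2C\rfloor$. Since $\theta_k\le2^{k/2}$, we have
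$\sum_{k\le k_0}\theta_k\le4\sqrt C$. Apply \eqref{eq:rec} with
$m=k-\Delta$ if $k>\Delta$, and use $\theta_k\le2^{\Delta/2}$ otherwise.
With $K=2^{(\Delta+1)/2}+8$, this gives
\[
  \theta_k\le K\sqrt C+\sqrt2\sum_{k_0<l\le k-\Delta}\theta_l
  \qquad(k>k_0).
\]
By induction and the choice of $\Delta$,
$\theta_k\le2K\sqrt C\,\rho^{k-k_0}$ for all $k>k_0$.

Let $k_1=k_0+\lceil\log_2(12\kappa)\rceil$. By \eqref{eq:Cmin},
$2^{k_1}\ge6\kappa C\ge1/(\alpha\mu)$. For $k\ge k_1$ we thus have
\[
  \theta_{k+1}\le\sqrt2\,(1-\alpha\mu)^{2^k}\theta_k
  \le(\sqrt2/e)\,\theta_k .
\]
It follows that $\sum_k\theta_k^2\le c\,C\rho^{2(k_1-k_0)}
\le c\,C(24\kappa)^\epsilon$, where $c$ depends only on $\epsilon$.
Substituting in \eqref{eq:gam} and using $C\ge1$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

The constructions above use weak links and additive errors. We now show
analytically that a large gain requires neither.

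\begin{cor}\textbf{(Ring network)}
Place $n\ge3$ agents on a ring, with self-weights $1/2$ and neighbor
weights $1/4$. Take the functions \eqref{eq:family} with $\kappa=n^3$,
curvature-matched errors and $\alpha=1/L$. Then $t(k)=1$ gives
$\Gamma\ge n/(3+6\ln n)$, while NEAR-DGD$^+$ gives $\Gamma=1$.
\end{cor}

\begin{proof}
Fix $d=e_l$. Let $\tau$ be the first positive time at which the walk
with transition matrix $\bW$ is at $l$. By \eqref{eq:resp}, the block of
$\sqrt n\,\bu_j$ at agent $i$ is
$(1-1/\kappa)^j\,\mathbb{P}_i(\tau>j)\,e_l$.

The same walk on $\mathbb{Z}$ is at its starting point at time $j$ with
probability $\binom{2j}j4^{-j}$, with generating function
$(1-x)^{-1/2}$. By the renewal identity, the tail probabilities of its
return time have generating function
$[(1-x)(1-x)^{-1/2}]^{-1}=(1-x)^{-1/2}$. The walk on the ring returns no
later, so $\mathbb{P}_l(\tau>j)\le\binom{2j}j4^{-j}\le(j+1)^{-1/2}$. For
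$i$ at distance $\ell\ge1$ from $l$, the gambler's ruin formula gives
$\E_i\tau=2\ell(n-\ell)\le n^2/2$. Hence
\[
  r\le\frac2n\bigg(\sum_{j\ge0}\frac{(1-1/\kappa)^j}{j+1}
  +\frac1\kappa\sum_{i\ne l}\E_i\tau\bigg)
  \le\frac2n\Big(1+\ln\kappa+\frac12\Big)=\frac{3+6\ln n}n .
\]
The first claim follows from \eqref{eq:rmb}. The second was noted after
Lemma~\ref{lem:var}.
\end{proof}

Next, let agent $i$ draw a fresh sample $(a,b)$ at each iteration,
independently of all other samples, and use the stochastic gradient
$(\ip ax-b)a$. Assume that $\E aa^T=H_i$, $\|a\|\le R$ and
$b=\ip a{x^\star}+\eta$, where $\eta$ is independent of $a$ and has mean
zero and variance $s^2$.

\begin{cor}\label{cor:reg}\textbf{(Streaming linear regression)}
Let $\alpha R^2\le1$ and $\nu=2/(2-\alpha R^2)$. Each of $V$ and $\Vmb$
lies between its value under Assumption~\ref{as:err} with
$\Sigma_i=s^2H_i$ and $\nu$ times that value.
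\end{cor}

\begin{proof}
We adapt a standard covariance bound for least squares \cite{jain}. Let
$\mathbf{C}_k$ be the second moment matrix of
$\mathbf{y}_k-1_n\otimes x^\star$, and put $c=\alpha s^2\nu/2$. Suppose
that $\mathbf{C}_k\preceq(c+\delta)I$ with $\delta\ge0$. Consensus rounds
preserve this bound. Since
$\E(I-\alpha aa^T)^2\preceq I-\alpha(2-\alpha R^2)H_i$, we get
\[
  \mathbf{C}_{k+1}\preceq(c+\delta)\big(I-\alpha(2-\alpha R^2)\bH\big)
  +\alpha^2s^2\bH\preceq\big(c+(1-\alpha\mu)\delta\big)I .
\]
Thus $\mathbf{C}_k\preceq(c+o(1))I$.

The errors $\xi_{i,k}=(aa^T-H_i)(x_{i,k}-x^\star)-\eta a$ are centered
and independent across agents given the past, so they are uncorrelated.
Their covariances lie between $s^2H_i$ and
$(s^2+cR^2+o(1))H_i=(\nu s^2+o(1))H_i$. The proof of
Lemma~\ref{lem:var} needs only uncorrelated errors, and the resulting
sum is monotone in each covariance. This proves the claim for $V$.
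Mini-batching is the case $\bW=\frac1n1_n1_n^T$.
\end{proof}

The Hessians \eqref{eq:family} arise when agent $i$ draws $a=Re_l$ with
probability $(H_i)_{ll}/R^2$, where $R^2=L+(n-1)\mu$. Letting
$\alpha\to0$ in Theorem~\ref{thm:cubelow}, we see that sampled
regression problems also attain the gain $\frac13\kappa^{1/3}-O(1)$.

\section{Conclusion}\label{sec:concl}

We have shown that the noise reduction of stochastic NEAR-DGD can exceed
that of mini-batching by an unbounded factor, and we have found the
exponent of the largest gain in each case of Table~\ref{tab}. With
curvature-matched errors the gain follows a cube-root law with sharp
constant $1/3$. With a common error covariance, a polynomial gain is
possible only when the number of consensus rounds varies.

The gains concern the network average, which the agents obtain through a
final averaging phase. Our upper bounds allow arbitrary local
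minimizers, but our examples have a common one. When the minimizers
differ, additional rounds also control the bias studied in \cite{iw},
and our results show that they may do so at the price of a larger
variance. We have not determined whether the factor $\kappa^{o(1)}$ in
Theorem~\ref{thm:const} can be replaced by a constant.

\end{document}
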